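# How tightly can the constants of robust data-driven predictive control be bounded from disturbed data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraint tightening of Klöppelt, Berberich, Allgöwer and Müller depends on an excitation constant $c_{pe}$ and a controllability constant $\Gamma$. Guaranteed upper bounds on them from disturbed data were left open. We study how tight such bounds can be for pre-stabilized plants with $m$ inputs and measured state. We assume experiments starting at rest, a strongly exciting Hankel input, and $N'$ further samples with uniformly distributed inputs and uniformly distributed disturbances bounded by $w_{\max}$. Up to factors polynomial in the length of the Hankel record, and once $N'$ exceeds such a factor, the best worst-case bound on $c_{pe}$ is $c_{pe}(1+w_{\max}c_{pe}/N')^{m-1}$. For $\Gamma$, we construct two-input plants whose true constant is polynomial in the order, while every guaranteed bound from polynomially many samples is exponential with probability at least $1/2$. Neither loss occurs with one input. In that case, $c_{pe}$ and $1+\Gamma$ can be bounded to any fixed relative accuracy from polynomially many samples, even if they are exponentially large, provided that the plant norm and the inverse stability and controllability margins are polynomially bounded.

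## I. Introduction

Data-driven model predictive control (MPC) replaces the plant model by Hankel matrices of a measured trajectory. It rests on the fundamental lemma of Willems et al. [2] and was developed, among others, by Coulson et al. [3] and Berberich et al. [4].

With inexact data, constraint satisfaction calls for a tightening. Berberich et al. [5] constructed one for measurement noise, and Klöppelt et al. [1] extended it to process disturbances and pre-stabilized plants. The tightening in [1] involves the input effort $\Gamma$ needed to reach the origin in $n$ steps, where $n$ is the plant order. It also involves the norm $c_{pe}$ of the pseudoinverse of an *undisturbed* data matrix. Both constants are only approximated in [1], where guaranteed overapproximations from noisy data are posed as an open problem.

Related certificates exist. Eising and Trentelman [6] test whether noisy data imply controllability, and Wang and Angeli [7] certify the ingredients of a different MPC scheme under measurement noise. For uniformly distributed disturbances, Li et al. [8] show that the set of plants consistent with $N'$ samples shrinks essentially like $1/N'$. Zeng et al. [9] show that this rate is optimal.

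These results do not settle the question, because controllability Gramians can be exponentially ill-conditioned even for plants far from uncontrollable ones, compare Tsiamis and Pappas [10] and Olshevsky [11]. Normwise perturbation bounds, such as those of Gahinet et al. [12], then require exponentially many samples. Relative accuracy is known for special structures, notably the Cauchy matrices treated by Demmel [13], which arise as Gramians of diagonal single-input plants. We are not aware of comparable results for general plants.

In this paper, we show that the answer is governed by the number of inputs. Under the assumptions of Section II, and up to polynomial factors, we prove the following.

- No guaranteed bound on $c_{pe}$ improves on $c_{pe}(1+w_{\max}c_{pe}/N')^{m-1}$ in the worst case, and this value is attained.
- With two inputs, about $w_{\max}\Gamma$ samples can be necessary to avoid an exponentially large bound on $\Gamma$. If $c_{pe}$ is polynomial, $1+w_{\max}\Gamma$ samples suffice.
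- With one input, the number of samples needed does not depend on the size of either constant.

The lower bounds come from explicit plants. The main work lies in showing that these plants are the worst ones, which requires new relative perturbation bounds for the smallest Gramian eigenvalue and for $\Gamma$.

Section II introduces the setting. Section III contains the lower bounds and Section IV the matching upper bounds. Section V illustrates the effect on the MPC problem of [1], and Section VI concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are induced norms, $X^\dagger$ is the Moore–Penrose inverse, and $\sigma_{\min}(X)=\min_{\|y\|=1}\|y^*X\|$. The columns of $H_L(\nu)$ are the consecutive length-$L$ windows of $\nu$. The letter $c$ denotes absolute constants, which may change from line to line.

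## II. Problem setup and preliminaries

As in [1], we consider the pre-stabilized plant
$$x_{k+1}=Ax_k+B\nu_k+w_k,\qquad \|w_k\|_\infty\le w_{\max},$$
with measured state $x_k\in\mathbb R^n$ and input $\nu_k\in\mathbb R^m$. The matrix $A$ is called $A_K$ in [1]. Experiment inputs satisfy $\|\nu_k\|_\infty\le1$, and $w_{\max}\in(0,1]$ is known.

The *Hankel record* is generated by a fixed input $\nu^d_0,\dots,\nu^d_{N-1}$. Let $\hat x^d$ be the state sequence that this input would produce without disturbances. For a prediction horizon $L\ge1$ and $\mathcal C_k=[B,AB,\dots,A^{k-1}B]$, the constants of [1] are
$$c_{pe}=\|H^\dagger\|_1,\qquad H=\begin{bmatrix}H_L(\nu^d)\\ \hat x^d_0\ \cdots\ \hat x^d_{N-L}\end{bmatrix},\qquad \Gamma=\max_{\|x\|_\infty\le1}\min\{\|\nu\|_1:\mathcal C_n\nu=A^nx\}.$$
We set $c_{pe}=\infty$ if $H$ lacks full row rank. Throughout, $M(\lambda)=[\lambda I-A,\ -B]$.

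**Definition 1.** For $\kappa\ge1$, a real or complex pair $(A,B)$ is *$\kappa$-regular* if
$$\|[A\ B]\|\le\kappa,\qquad \sigma_{\min}(zI-A)\ge\tfrac1\kappa\ \ (|z|\ge1),\qquad \sigma_{\min}(M(\lambda))\ge\tfrac1\kappa\ \ (\lambda\in\mathbb C).$$

The second condition is a stability margin and implies that $A$ has spectral radius at most $1-1/\kappa$. The third bounds the distance to uncontrollability [14]. For a regular pair, let
$$\mathcal C=[B,AB,\dots],\qquad W=\mathcal C\mathcal C^*,\qquad \gamma=\max\{1,\lambda_{\min}(W)^{-1/2}\}.$$
Then $W=AWA^*+BB^*$, and $\|\mathcal C\|\le\kappa^2$ by Parseval's identity. Moreover, $\|W^{-1/2}x\|$ is the least norm of a sequence $\nu$ with $\mathcal C\nu=x$.

Following the numerical study in [1], a long random *estimation record* is available for computing the constants.

**Assumption 1.** The estimation record has length $N'\ge N$, and both records start at $x_0=0$. The estimation inputs and the disturbances in both records are independent and uniformly distributed on their hypercubes.

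Given $\kappa$, let $\tau$ be the smallest integer $\tau\ge n$ with $(2\tau)^ne^{-(\tau-n)/(2\kappa)}\le1/2$. It satisfies $\kappa\le\tau\le\lceil64n^2\kappa^2\rceil$.

**Assumption 2.** With $L_0=\tau\lceil\log_2(4mN)\rceil$, it holds that $\sigma_{\min}(H_{L+L_0}(\nu^d))\ge1$.

This is stronger than the excitation required in [1]. It can be met whenever $N\ge(m+1)(L+L_0)$, by applying a unit impulse to input $i$ at time $i(L+L_0)-1$. Hence $N$ can be chosen polynomial in $n,m,\kappa,L$. Conversely, Assumption 2 implies $N\ge\max\{2,n,m,\kappa\}$, so all polynomial factors can be written as $N^c$.

**Definition 2.** An estimator is a possibly randomized function of the two records. It is *guaranteed* if its output is at least the true constant for every plant and all admissible disturbances. It is *$\kappa$-reliable* if, under Assumption 1, this holds with probability at least $3/4$ for every $\kappa$-regular plant.

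Every guaranteed estimator is reliable. Our lower bounds apply to all reliable estimators, while our upper bounds use guaranteed ones. We first relate $c_{pe}$ to $\gamma$.

**Lemma 1.** Let $(A,B)$ be $2\kappa$-regular and $\tilde A=W^{-1/2}AW^{1/2}$. Then $\|\tilde A\|\le1$ and $\|\tilde A^\tau\|\le1/2$. If $\hat x^d_0=0$ and Assumption 2 holds, then $\tilde H=\operatorname{diag}(I,W^{-1/2})H$ satisfies
$$\sigma_{\min}(\tilde H)\ge\tfrac12,\qquad\|\tilde H\|_F\le\sqrt m\,N,\qquad\text{and}\qquad N^{-2}\gamma\le c_{pe}\le2\sqrt N\,\gamma.\tag{1}$$

*Proof.* The Lyapunov equation gives $\tilde A\tilde A^*\preceq I$. In Schur form, $\tilde A$ is a diagonal matrix of norm at most $1-1/(2\kappa)$ plus a strictly triangular matrix of norm at most $2$. Products containing $n$ strictly triangular factors vanish. Therefore,
$$\|\tilde A^\tau\|\le\sum_{j<n}\binom\tau j2^j\Big(1-\frac1{2\kappa}\Big)^{\tau-j}\le\frac12.$$

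Column $j$ of $\tilde H$ has squared norm at most $m(L+j)\le mN$, which bounds $\|\tilde H\|_F$. The columns with $j\ge L_0$ form a sum of two matrices. The first is $\operatorname{diag}(I,W^{-1/2}\mathcal C_{L_0})$ times a row permutation of $H_{L+L_0}(\nu^d)$. Its smallest singular value is at least $\sqrt3/2$, since
$$W^{-1/2}\mathcal C_k\mathcal C_k^*W^{-1/2}=I-\tilde A^k(\tilde A^k)^*\succeq\tfrac34I\qquad(k\ge\tau).\tag{2}$$
The second has columns $(0,\tilde A^{L_0}W^{-1/2}\hat x^d_{j-L_0})$ and norm at most $\sqrt mN/(4mN)\le1/4$. Thus $\sigma_{\min}(\tilde H)\ge1/2$.

It follows that $\gamma/(\sqrt mN)\le\|H^\dagger\|\le2\gamma$. Both dimensions of $H$ are at most $N$, so $\|H^\dagger\|_1$ and $\|H^\dagger\|$ differ by a factor of at most $\sqrt N$. ∎

## III. Limits of data-driven estimation

In this section, we construct pairs of plants that the data are unlikely to distinguish but whose constants differ greatly. Subsection III-A treats $c_{pe}$ and Subsection III-B treats $\Gamma$. Quantities belonging to the second plant carry a prime. Both constructions use the standard two-point argument, compare [9].

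**Lemma 2.** Suppose that Assumption 1 holds. Let $(A,B)$ and $(A,B')$ be $\kappa$-regular with $\sum_{i,j}|B_{ij}-B'_{ij}|\le w_{\max}/(4N')$. On data from $(A,B)$, every $\kappa$-reliable estimator returns at least the constant of $(A,B')$ with probability at least $1/2$.

*Proof.* Given the same past and input, the two next states are uniform on cubes of side $2w_{\max}$ whose centers differ by $(B-B')\nu_k$. Their total variation distance is at most $\|(B-B')\nu_k\|_1/(2w_{\max})\le1/(8N')$. There are at most $2N'$ transitions, so the laws of the data differ by at most $1/4$. The event in question has probability at least $3/4$ under $(A,B')$. ∎

### A. The excitation constant

**Theorem 1.** Let $m\ge2$ and $r\ge1$ be integers, and set
$$\ell=\lceil\log_2(4mN'/w_{\max})\rceil,\qquad n=\ell+mr,\qquad\kappa=3n.$$
There is a $\kappa$-regular plant with $\gamma=2^{\ell+r-1}$ on which, under Assumptions 1 and 2, every $\kappa$-reliable estimator of $c_{pe}$ returns at least
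$$\frac{c_{pe}}{2N^{5/2}}\left(1+\frac{w_{\max}c_{pe}}{16m\sqrt N\,N'}\right)^{m-1}$$
with probability at least $1/2$.

For fixed $m$ and $L$, the length $N$ can be taken polynomial in $\log\gamma$. The powers of $N$ are then only polylogarithmic in $c_{pe}$. Thus, the loss begins when $w_{\max}c_{pe}$ reaches about $N'$ and grows with exponent $m-1$.

*Proof.* Let $Ae_j=\frac12e_{j+1}$ for $j<n$ and $Ae_n=0$. With $\epsilon=2^{-\ell}$, define
$$B=[e_1,\ \epsilon e_{\ell+r+1},\ \epsilon e_{\ell+2r+1},\ \dots,\ \epsilon e_{\ell+(m-1)r+1}],\qquad B'=[e_1,0,\dots,0].$$

The first two conditions of Definition 1 are immediate. It suffices to verify the third for $B'$. For a row vector $y$, the entries of $yM'(\lambda)$ are $-y_1$, zeros, and $g_j=\lambda y_j-\frac12y_{j+1}$, where $y_{n+1}=0$. If $|\lambda|\le1/2$, then $|y_{j+1}|\le|y_j|+2|g_j|$. Otherwise, $|y_j|\le|y_{j+1}|+2|g_j|$. In both cases $\max_j|y_j|\le2\sqrt{n+1}\,\|yM'(\lambda)\|$, and hence $\|y\|\le3n\|yM'(\lambda)\|$.

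Both Gramians are diagonal, and $W'_{jj}=4^{-(j-1)}$. We have $W_{jj}=W'_{jj}$ for $j\le\ell+r$, and $W_{jj}\ge\epsilon^24^{-(r-1)}$ for the remaining $j$. Thus $\gamma=2^{\ell+r-1}$. Since $\epsilon\gamma\ge1$ and $\epsilon\ge w_{\max}/(8mN')$,
$$\gamma'=2^{n-1}=\gamma(2\epsilon\gamma)^{m-1}\ge\gamma\Big(1+\frac{w_{\max}\gamma}{8mN'}\Big)^{m-1}.$$
Lemma 2 applies because $(m-1)\epsilon\le w_{\max}/(4N')$. Finally, (1) gives $c'_{pe}\ge\gamma'/N^2$ and $\gamma\ge c_{pe}/(2\sqrt N)$. ∎

### B. The controllability constant

**Theorem 2.** Suppose that Assumption 1 holds, and let $n\ge2$ be even, $m=2$ and $\kappa=4n^2$. There is a $\kappa$-regular plant with
$$\gamma\le16,\qquad\Gamma\le3n^{3/2}N'/w_{\max},$$
on which every $\kappa$-reliable estimator of $\Gamma$ returns at least $2^{n/2-2}-1$ with probability at least $1/2$.

This plant is easy to excite, since $c_{pe}\le32\sqrt N$ under Assumption 2. Nevertheless, if $N'/w_{\max}$ is polynomial in $n$, no bound of the form $\mathrm{poly}(n,\Gamma)$ can be certified.

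*Proof.* Let $\rho=1-1/n$, so that $\rho^n\ge1/4$. Let $U$ be block diagonal, with $j$-th block the planar rotation by $\pi j/n$, $j=1,\dots,n/2$. Let the $j$-th blocks of the vectors $b$ and $\tilde b$ be $(1,0)^\top$ and $(-1)^j(1,0)^\top$. Set
$$A=\rho U,\qquad B=[b,\ \epsilon\tilde b],\qquad B'=[b,\ 0],\qquad\epsilon=\frac{w_{\max}}{2nN'}.$$
In a unitary eigenbasis indexed by $j=\pm1,\dots,\pm n/2$, we have $U=\operatorname{diag}(e^{i\pi j/n})$, $b_j=1/\sqrt2$ and $\tilde b_j=(-1)^j/\sqrt2$.

To check regularity, note that $\|[A\ B]\|\le1+\sqrt n$ and that the stability margin is $1/n$. The eigenvalues of $A$ are at least $1/n$ apart, so all but one are at distance at least $1/(2n)$ from any given $\lambda$. If $\|y^*M'(\lambda)\|\le1$, the corresponding coordinates of $y$ have total norm at most $2n$. Since $|y^*b|\le1$, the remaining coordinate has modulus at most $\sqrt2+2n^{3/2}$. Hence $\|y\|\le4n^2$, and both plants are $\kappa$-regular.

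Summing geometric series in the eigenbasis gives
$$\sum_{k<2n}U^kbb^*U^{-k}=nI,\qquad\sum_{k<n}U^k(bb^*+\tilde b\tilde b^*)U^{-k}=nI.$$
In the second sum, entries whose indices have different parity vanish term by term. The first identity yields $W\succeq\rho^{4n}nI$, so $\gamma\le16$. The second yields $\sigma_{\min}(\mathcal C_n)\ge\epsilon\rho^n\sqrt n$. As $\|A^nx\|\le\rho^n\sqrt n$ for $\|x\|_\infty\le1$, we obtain $\Gamma\le\sqrt{2n}/\epsilon\le3n^{3/2}N'/w_{\max}$.

For $(A,B')$, only the first input acts, and its $n$-step steering sequence is unique. For $x=b$, the Cayley–Hamilton theorem identifies it, up to sign, with the non-leading coefficients of $a(z)=\det(zI-A)$. All eigenvalues have nonnegative real part, so
$$\Gamma'\ge|a(-1)|-1\ge(1+\rho^2)^{n/2}-1\ge2^{n/2}\rho^n-1\ge2^{n/2-2}-1.$$
Lemma 2 completes the proof. ∎

## IV. Matching guaranteed estimates

In this section, we show that the above examples capture the worst case up to polynomial factors. Subsection IV-A derives deterministic perturbation bounds, and Subsection IV-B applies them to the data.

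### A. Sensitivity of the system constants

Let $E=[I\ 0]$, $Q(\lambda)=M(\lambda)M(\lambda)^*$, and $\Pi(\lambda)=I-M(\lambda)^\dagger M(\lambda)$. The matrix $\Pi(\lambda)$ projects onto the $m$-dimensional space $\ker M(\lambda)$. This space consists of the pairs $(x,u)$ for which $(\lambda^kx,\lambda^ku)$ is an undisturbed trajectory.

The first lemma shows that these exponential trajectories span the state space in a well-conditioned way, however ill-conditioned $\mathcal C$ is. Differentiating a pointwise pseudoinverse with respect to $\bar\lambda$ is a device from the matrix corona problem, compare Treil and Wick [15].

**Lemma 3.** Let $(A,B)$ be $\kappa$-regular and $\varrho=1-1/(2\kappa)$. Every matrix $G$ with $n$ columns satisfies
$$\|G\|\le3\kappa^2\max_{|\lambda|\le\varrho}\|GE\,\Pi(\lambda)\|.$$

*Proof.* Write $\bar\partial=\partial/\partial\bar\lambda$. From $M^\dagger=M^*Q^{-1}$, $\bar\partial M=0$ and $\bar\partial M^*=E^*$, we get $\bar\partial M^\dagger=\Pi E^*Q^{-1}$.

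On $|\lambda|=\varrho$, the matrix $E^*(\lambda I-A)^{-1}$ is a right inverse of $M$. Therefore $M^\dagger=(I-\Pi)E^*(\lambda I-A)^{-1}$ there. Apply Green's formula $\frac1{2\pi i}\oint f\,d\lambda=\frac1\pi\iint\bar\partial f$ to $f=EM^\dagger$. Since the circle encloses the spectrum of $A$, this gives
$$I=\frac1{2\pi i}\oint_{|\lambda|=\varrho}E\Pi E^*(\lambda I-A)^{-1}d\lambda+\frac1\pi\iint_{|\lambda|\le\varrho}E\Pi E^*Q^{-1},$$
where the last integral is with respect to area. Multiply by $G$, and use $\|(\lambda I-A)^{-1}\|\le2\kappa$ on the circle and $\|Q^{-1}\|\le\kappa^2$. ∎

For $|\lambda|<1$, define the norm
$$|(x,u)|_\lambda^2=(1-|\lambda|^2)\,x^*W^{-1}x+\|u\|^2.$$
Let $s_1(\lambda)\ge\dots\ge s_m(\lambda)$ be the singular values of the identity map from $(\ker M(\lambda),\|\cdot\|)$ to $(\ker M(\lambda),|\cdot|_\lambda)$. Clearly, $s_1(\lambda)\le\gamma$. Their product turns out not to involve $W$.

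**Lemma 4.** For a regular pair and $|\lambda|<1$,
$$\prod_{i=1}^ms_i(\lambda)=\frac{|\det(I-\bar\lambda A)|}{\sqrt{\det Q(\lambda)}}.$$

*Proof.* Let $D=\operatorname{diag}((1-|\lambda|^2)W^{-1},I)$, and let the columns of $V$ be an orthonormal basis of $\ker M$. The matrix $[V,\ M^*Q^{-1/2}]$ is unitary. Jacobi's identity for complementary minors therefore gives
$$\prod_is_i^2=\det(V^*DV)=\frac{\det D\,\det(MD^{-1}M^*)}{\det Q}.$$
Substituting $BB^*=W-AWA^*$ yields
$$(1-|\lambda|^2)MD^{-1}M^*=(I-\bar\lambda A)W(I-\bar\lambda A)^*.$$
Taking determinants proves the claim. ∎

We now perturb the plant. Write
$$\Delta=[\Delta_A\ \Delta_B]=[A'-A,\ B'-B],\qquad\varepsilon=\|\Delta\|,\qquad\eta=\|[\Delta_AW^{1/2},\ \Delta_B]\|_F.$$
Note that $\varepsilon/\gamma\le\eta\le\sqrt n\,\kappa^2\varepsilon$.

**Theorem 3.** Let $(A,B)$ and $(A',B')$ be real, let $(A,B)$ be $\kappa$-regular, and suppose that $\varepsilon\le\varepsilon_0:=1/(2(n+m)\kappa)$.

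(i) It holds that
$$\gamma'\le192\,\kappa^{5/2}\,\gamma\,\big(1+6\kappa^{3/2}\eta\gamma\big)^{m-1}.$$

(ii) If $m=1$, then $|\Gamma'-\Gamma|\le1540\,n^2\kappa^4\varepsilon\,(1+\Gamma)$.

(iii) If $m=1$, there is an invertible $\Phi$ with $\|\Phi-I\|\le100\,n\kappa^3\varepsilon$ and
$$\Phi\operatorname{adj}(zI-A')B'=\operatorname{adj}(zI-A)B\quad\text{for all }z.$$

The radius $\varepsilon_0$ does not depend on $\gamma$ or $\Gamma$. For one input, an exponentially small Gramian eigenvalue thus survives arbitrary perturbations of inverse polynomial size, up to a polynomial factor. For several inputs, Lemma 4 preserves only the product of $m$ quantities. One of them can grow at the expense of the other $m-1$, which explains the exponent.

*Proof.* Every complex perturbation with $\varepsilon\le\varepsilon_0$ produces a $2\kappa$-regular pair. By the maximum principle, $\|(I-\zeta A)^{-1}\|\le\kappa$ for $|\zeta|\le1$. Hence each singular value of $M(\lambda)$ and of $I-\zeta A$ changes by a factor in $[1-\kappa\varepsilon,1+\kappa\varepsilon]$. As $n\kappa\varepsilon\le1/2$,
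$$\sqrt{\det Q'(\lambda)}\ge\tfrac12\sqrt{\det Q(\lambda)},\qquad|\det(I-\zeta A')|\le2|\det(I-\zeta A)|\quad(|\zeta|\le1).\tag{3}$$

To show (i), we start from
$$(zI-A')^{-1}B'-(zI-A)^{-1}B=(zI-A')^{-1}\big(\Delta_A(zI-A)^{-1}B+\Delta_B\big).$$
Parseval's identity gives
$$\|\mathcal C'-\mathcal C\|\le2\kappa\eta.\tag{4}$$

Fix $|\lambda|\le1-1/(4\kappa)$, so that $(1-|\lambda|^2)^{-1/2}\le2\sqrt\kappa$. Let $v=(x,u)\in\ker M'(\lambda)$, and write $x=\mathcal C'\nu$ with $\|\nu\|=\|W'^{-1/2}x\|$. By (4), $\|W^{-1/2}x\|\le(1+2\kappa\eta\gamma)\|\nu\|$, and therefore $|v|_\lambda\le(1+2\kappa\eta\gamma)|v|'_\lambda$. Moreover,
$$\|\Delta v\|\le\|\Delta_A\mathcal C\nu+\Delta_Bu\|+2\kappa\varepsilon\eta\|\nu\|\le2\eta\|(\nu,u)\|\le4\sqrt\kappa\,\eta\,|v|'_\lambda.$$
Since $Mv=\Delta v$, we have $\Pi v=v-M^\dagger\Delta v$. Using $\|M^\dagger\|\le\kappa$ and $|\cdot|_\lambda\le\gamma\|\cdot\|$, we obtain
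$$\|\Pi v\|\ge(1-\kappa\varepsilon)\|v\|,\qquad|\Pi v|_\lambda\le\Theta|v|'_\lambda,\qquad\Theta:=1+6\kappa^{3/2}\eta\gamma.$$

Thus $\Pi$ maps $\ker M'$ bijectively onto $\ker M$, and the min-max principle gives $s_i\le\Theta s_i'/(1-\kappa\varepsilon)$ for all $i$. By Lemma 4 and (3), $\prod_is_i'\le4\prod_is_i$. Since $(1-\kappa\varepsilon)^{m-1}\ge1/2$,
$$s_1'\le4s_1\prod_{i\ge2}\frac{s_i}{s_i'}\le8\gamma\,\Theta^{m-1}.$$
Lemma 3 for the perturbed pair, with $G=W'^{-1/2}$, now yields $\|W'^{-1/2}\|\le12\kappa^2\cdot2\sqrt\kappa\cdot8\gamma\Theta^{m-1}$. This proves (i).

To show (ii), let $G=\mathcal C_n^{-1}A^n$. For real pairs, $\Gamma$ is the norm of $G$ from $\ell_\infty$ to $\ell_1$. Hence $\|G\|\le\Gamma$ and $|\Gamma'-\Gamma|\le n\|G'-G\|$.

Let $a(z)=\det(zI-A)$. The space $\ker M(\lambda)$ is spanned by
$$k(\lambda)=\big(\operatorname{adj}(\lambda I-A)B,\ a(\lambda)\big),\qquad\|k(\lambda)\|^2=\det Q(\lambda),$$
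where the norm follows from the Cauchy–Binet formula. The polynomial
$$q_\lambda(z)=\frac{\lambda^na(z)-z^na(\lambda)}{z-\lambda}$$
has degree less than $n$ and satisfies $q_\lambda(A)B=A^n\operatorname{adj}(\lambda I-A)B$. This follows from $a(A)=0$ when $\lambda$ is not an eigenvalue, and by continuity otherwise. Thus $GEk(\lambda)$ is the coefficient vector of $q_\lambda$.

We measure polynomials by the Euclidean norm of their coefficients, which is their $L^2$ norm on the unit circle. Put $h(\lambda)=|\lambda|^n\|a\|/\|k(\lambda)\|$. For $|\lambda|<1$ and $|z|=1$, we have $1-|\lambda|\le|z-\lambda|\le2$. Together with $|a(\lambda)|\le\|k(\lambda)\|$, this gives
$$\frac{h(\lambda)-1}2\le\|GE\Pi(\lambda)\|\le\frac{h(\lambda)+1}{1-|\lambda|}.\tag{5}$$
These inequalities hold for complex pairs as well.

By (3), $\|a'\|\le2\|a\|$ and $\|k'\|\ge\|k\|/2$. The left inequality in (5) then gives $h'\le4h\le4(1+2\|G\|)$. Lemma 3 and the right inequality in (5), both for the perturbed pair, imply
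$$\|G'\|\le48\kappa^3(5+8\|G\|)\le384\kappa^3(1+\|G\|)$$
for all complex perturbations with $\varepsilon\le\varepsilon_0$. The matrix $G'-G$ is holomorphic in $\Delta$ on this ball and vanishes at $\Delta=0$. The Schwarz lemma along complex lines gives
$$\|G'-G\|\le385\kappa^3(1+\|G\|)\,\varepsilon/\varepsilon_0.$$
Since $1/\varepsilon_0\le4n\kappa$, (ii) follows.

To show (iii), write $\operatorname{adj}(zI-A)B=R\,(1,z,\dots,z^{n-1})^\top$. The matrix $R$ is polynomial in $(A,B)$ and invertible by controllability. Set $\Phi=RR'^{-1}$, so that $\Phi Ek'=Ek$. Lemma 3 for the perturbed pair and (3) give
$$\|\Phi\|\le12\kappa^2\max_{|\lambda|\le1}\frac{\|k(\lambda)\|}{\|k'(\lambda)\|}\le24\kappa^2$$
on the same complex ball. The Schwarz lemma yields $\|\Phi-I\|\le25\kappa^2\varepsilon/\varepsilon_0$. ∎

### B. Theoretical guarantees

Let $\mathcal M$ be the set of real pairs $(A',B')$ satisfying $\|x_{k+1}-A'x_k-B'\nu_k\|_\infty\le w_{\max}$ on both records. We define
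$$\bar c_{pe}=\sup_{\mathcal M}c'_{pe},\qquad\bar\Gamma=\sup_{\mathcal M}\Gamma'.$$
The true plant always belongs to $\mathcal M$, so both estimators are guaranteed. They use neither $\kappa$ nor the distribution of the disturbances. These enter only in the following accuracy statement.

**Theorem 4.** There is an absolute constant $c$ with the following property. Suppose that the plant is $\kappa$-regular and that Assumptions 1 and 2 hold. Let $p\in(0,1)$ and suppose that $\theta:=N^c\ln(2/p)/N'\le1$. Then, with probability at least $1-p$:

(i) $\bar c_{pe}\le N^c\,c_{pe}\,(1+\theta w_{\max}c_{pe})^{m-1}$.

(ii) If $m=1$, then $\bar c_{pe}\le(1+\theta)c_{pe}$ and $1+\bar\Gamma\le(1+\theta)(1+\Gamma)$.

(iii) If $\theta w_{\max}c_{pe}\le1$, then $\bar c_{pe}\le2c_{pe}$.

(iv) If $\theta w_{\max}c_{pe}^2(1+\Gamma)\le1$, then $1+\bar\Gamma\le2(1+\Gamma)$.

Statement (i) matches Theorem 1 up to powers of $N$ inside and outside the parentheses. Statement (iv) matches Theorem 2 for plants with polynomial $c_{pe}$. Statement (ii) covers exponentially large constants, as shown by the plants $(A,B')$ of Section III with their unused inputs removed. The closed-loop result of [1] requires $w_{\max}c_{pe}$ to be small. By (iii), the loss in Theorem 1 lies outside that regime, whereas the loss in Theorem 2 also occurs for small $w_{\max}c_{pe}$.

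*Proof.* We first bound $\mathcal M$ by a covering argument in the style of Li et al. [8], using a norm adapted to $W$. Let $S=\operatorname{diag}(W+w_{\max}^2I,\ I)$ and $z_k=S^{-1/2}(x_k,\nu_k)$ along the estimation record. Lemma 1 gives $\sum_j\|W^{-1/2}A^jB\|\le2\tau$. Cauchy's formula on $|z|=1-1/(2\kappa)$ gives $\sum_j\|A^j\|\le4\kappa^2$. Hence
$$\|z_k\|\le Z:=3\tau\sqrt m+4\kappa^2\sqrt n.$$

Split the record into blocks of $\tau+1$ steps. Fix a unit vector $e$, a row index $i$ and $t\in(0,1]$, and let $k$ be the last time in a block. Conditionally on earlier blocks, $e^\top z_k$ is a constant plus a linear combination $\xi$ of independent symmetric uniform variables. By (2), $\mathbb E\xi^2\ge1/4$, and $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$. The Paley–Zygmund inequality and symmetry show that $|e^\top z_k|\ge1/4$ with conditional probability at least $3/32$. Since $w_k$ is independent of $z_k$ and the past, the event
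$$|e^\top z_k|\ge\tfrac14,\qquad-\operatorname{sign}(e^\top z_k)\,w_{k,i}>(1-t/8)w_{\max}\tag{6}$$
has conditional probability at least $3t/512$.

Suppose that (6) occurs and that row $i$ of $\Delta S^{1/2}$ equals $\beta\tilde e^\top$, where $\beta\ge tw_{\max}$, $\|\tilde e\|=1$ and $\|\tilde e-e\|\le1/(8Z)$. The residual $w_{k,i}-\beta\tilde e^\top z_k$ then has modulus greater than $w_{\max}$, so the perturbed pair is not in $\mathcal M$.

The unit sphere has a $1/(8Z)$-net of size at most $(1+16Z)^{n+m}$. The probability that (6) never occurs for some net point and some row is at most
$$n(1+16Z)^{n+m}\exp\Big(-\frac{3t}{512}\Big\lfloor\frac{N'}{\tau+1}\Big\rfloor\Big).$$
This is at most $p$ for $t=N^{c_0}\ln(2/p)/N'\le1$ and a sufficiently large absolute constant $c_0$. Outside this event, every member of $\mathcal M$ has $\|\Delta S^{1/2}\|_F\le\sqrt n\,tw_{\max}$. As $S\succeq w_{\max}^2I$ and $S\succeq\operatorname{diag}(W,I)$,
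$$\varepsilon\le\sqrt n\,t,\qquad\eta\le\sqrt n\,t\,w_{\max}.\tag{7}$$
Since $t=N^{c_0-c}\theta$, a large $c$ absorbs every fixed polynomial factor below. In particular, $\varepsilon\le\varepsilon_0$, and all members of $\mathcal M$ are $2\kappa$-regular.

Statement (i) now follows from (7), Theorem 3(i) and (1). The bound on $\bar\Gamma$ in (ii) follows from Theorem 3(ii).

For the remaining bounds on $\bar c_{pe}$, let $\Phi$ be invertible and put
$$Y=\operatorname{diag}(I,W^{-1/2}\Phi)H',\qquad F=Y-\tilde H.$$
If $\|F\|\le1/4$, then $\|\tilde H^\dagger\|\le2$ and $\|Y^\dagger\|\le4$. For matrices of full row rank, one has [16]
$$Y^\dagger-\tilde H^\dagger=-Y^\dagger F\tilde H^\dagger+(I-Y^\dagger Y)F^*(\tilde H^\dagger)^*\tilde H^\dagger,$$
so $\|Y^\dagger-\tilde H^\dagger\|\le12\|F\|$. Using $H'^\dagger=Y^\dagger\operatorname{diag}(I,W^{-1/2}\Phi)$ and (1), we obtain
$$|c'_{pe}-c_{pe}|\le N^{5/2}\big(4\|\Phi-I\|+12\|F\|\big)c_{pe}.\tag{8}$$

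With $\Phi=I$, (4) gives $\|F\|\le2\kappa\eta\gamma\sqrt mN$. Together with (7) and (8), this proves (iii).

For $m=1$, take $\Phi$ from Theorem 3(iii). Then
$$\Phi(zI-A')^{-1}B'=\frac{a(z)}{a'(z)}(zI-A)^{-1}B,$$
where $a'(z)=\det(zI-A')$. Thus, the nonzero rows of $F$ are the state rows of $\tilde H$ passed through the stable causal filter $a/a'-1$. Since $a/a'=\det(I+(zI-A')^{-1}\Delta_A)$, its gain is at most $(1+2\kappa\varepsilon)^n-1\le4n\kappa\varepsilon$. Hence $\|F\|\le4n\kappa N\varepsilon$, and (8) completes the proof of (ii).

To show (iv), note that $G=\mathcal C_n^\dagger A^n$ satisfies $\|G\|\le\Gamma$ and $\mathcal C=\mathcal C_n[I,\ G\mathcal C]$. Therefore,
$$\|\mathcal C_n^\dagger\|\le\chi:=\kappa^2\gamma(1+\Gamma).$$
Cauchy's formula on the unit circle gives $\|A'^n-A^n\|\le2\kappa^2\varepsilon$. By (4) and $\varepsilon\le\gamma\eta$, both this difference and $\|\mathcal C_n'-\mathcal C_n\|$ are at most $\mu:=2\kappa^2\gamma\eta$. The hypothesis of (iv), together with (1) and (7), ensures $2n\sqrt m\,\mu\chi\le1$. In particular, $\mathcal C_n'$ has full row rank and $\|\mathcal C_n'^\dagger\|\le2\chi$.

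For $\|x\|_\infty\le1$, apply to the perturbed plant a steering sequence of the true plant with $1$-norm at most $\Gamma$. The terminal error has norm at most $\mu\sqrt n(1+\Gamma)$. It is removed by an additional input of $1$-norm at most $2n\sqrt m\,\mu\chi(1+\Gamma)\le1+\Gamma$. ∎

**Remark 1.** Theorem 4 concerns the information in the data, and we make no claim about the cost of evaluating the suprema. For $m=1$, Theorem 3(ii) also gives an explicit guaranteed bound on $\Gamma$. Take any regular model in $\mathcal M$ as the reference pair and bound its distance to the other members entrywise by linear programming. The theorem applies once this distance is at most $\varepsilon_0$.

## V. Example

We insert the plant of Theorem 2 into the state-feedback scheme of [1]. The plant is stable, so we use the pre-stabilizing gain $K=0$, for which the input tightening vanishes. We take $x_{\max}=1$, $2n<L\le3n$, and a Hankel record satisfying Assumption 2 with $N$ polynomial in $n$.

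The tightened state constraints of [1] are
$$\|\bar x_k\|_\infty+a_{u,k}\|\bar\nu\|_1+a_{\alpha,k}\|\alpha\|_1+a_{\sigma,k}\|\sigma_k\|_\infty+a_{c,k}\le x_{\max},\qquad k<L,$$
where $\bar x,\bar\nu,\alpha,\sigma$ are the decision variables. If all $a_{c,k}\le1$, setting these variables to zero is feasible at the origin. If some $a_{c,k}>1$, the problem is infeasible at every state.

The coefficients are built from bounds $\rho_k\ge\|A^k\|_\infty$ and $\bar d_k\ge w_{\max}\sum_{j<k}\|A^j\|_\infty$. Let $c_{\alpha,k}=\rho_k\bar d_{N-L}+\bar d_{N-L+k}$ and $c_{\sigma,k}=\rho_k+1$. For $k<n$, one sets $(a_{u,k},a_{\alpha,k},a_{\sigma,k},a_{c,k})=(0,c_{\alpha,k},c_{\sigma,k},\bar d_k)$. With $\psi_k=c_{pe}(a_{\alpha,k}+a_{\sigma,k}\bar d_{N-1})$, the recursion is
$$\begin{aligned}a_{u,k+n}&=a_{u,k}+\psi_k,\\ a_{\alpha,k+n}&=a_{u,k+n}\Gamma c_{\alpha,L-1}+c_{\alpha,k+n},\\ a_{\sigma,k+n}&=a_{u,k+n}\Gamma c_{\sigma,L-1}+c_{\sigma,k+n},\\ a_{c,k+n}&=a_{c,k}+n\psi_k(x_{\max}+\bar d_n)+(a_{\sigma,k}+1)\bar d_n.\end{aligned}$$

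With exact constants, $\rho_k\le\sqrt2$, $\bar d_k\le\sqrt2\,nw_{\max}$ and $c_{pe}\le32\sqrt N$. Two steps of the recursion and Theorem 2 give
$$a_{c,k}\le N^c(w_{\max}+w_{\max}^2\Gamma)\le N^{c_1}N'w_{\max}\qquad(k<L)$$
for an absolute constant $c_1$. Thus, the problem is feasible at the origin for $w_{\max}=1/(N^{c_1}N')$.

Now replace $\Gamma$ by the output $\hat\Gamma$ of any reliable estimator. We have $c_{pe}\ge1$, because $HH^\dagger=I$ and the entries in the first row of $H$ have modulus at most one. Hence $a_{u,n}\ge w_{\max}$ and $a_{\sigma,n}\ge w_{\max}\hat\Gamma$. With probability at least $1/2$,
$$a_{c,2n}\ge w_{\max}^2\hat\Gamma\ge w_{\max}^2\big(2^{n/2-2}-1\big).$$
If $N'$ is any fixed polynomial in $n$ with $N'\ge N$, this exceeds one for large $n$ at the same disturbance level. The problem is then infeasible at every state, whichever reliable estimator is used.

## VI. Conclusion

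We studied guaranteed overapproximation of the two constants left open in [1], for regular plants with measured state under Assumptions 1 and 2. Up to polynomial factors, the optimal worst-case bound on the excitation constant is $c_{pe}(1+w_{\max}c_{pe}/N')^{m-1}$. With two inputs, certifying $\Gamma$ can cost an exponential factor and make the tightened problem infeasible. With one input, $c_{pe}$ and $1+\Gamma$ can be certified to any fixed relative accuracy from polynomially many samples. We have not optimized the polynomial factors. Their best degrees, efficient evaluation of the multi-input bounds, and the output-feedback case remain open.
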